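\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{rem}{Remark}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Yc}{\mathcal{Y}}
\newcommand{\Zc}{\mathcal{Z}}
\newcommand{\Po}{\mathrm{Po}}
\newcommand{\pc}{P_{\mathrm{c}}^*}
\newcommand{\eps}{\epsilon}

\begin{document}

\title{Tight Converse Bounds at Every Error Probability\\ for Group Testing with General Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study non-adaptive group testing with $n$ tests and $k=o(p)$ defectives among $p$ items, where each outcome is a random function of the number of defectives tested. For arbitrary measurement matrices, Scarlett and Cevher proved a weak converse and stated a strong converse at the threshold of i.i.d.\ testing. For every observation model and every constant rate, we give an upper bound on the success probability that is attained when $o(k)$ errors are allowed. We find that the i.i.d.\ threshold is a strong converse threshold for all monotone binary models, but not in general. For fixed models that converge at large counts, we give a Poisson formula that is tight for exact recovery when $k\to\infty$ and $k\le p^{\theta_0}$. For all growing $k=o(p)$, we also locate the rates at which the optimal success probability in these models passes from $e^{-o(k)}$ to $e^{-\Theta(k)}$ and then to $e^{-\Theta(n)}$. Finally, we sharpen the weak converse for a class of noisy models and give its strong counterpart.
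\end{abstract}

\section{Introduction}

In group testing, a population of $p$ items hides $k$ defective ones, which are to be found by testing pools of items. The problem arose in blood screening, and is closely tied to multiple-access communication and sparse recovery; see \cite{AJS} for a survey.

We take the defective set $S$ to be a uniformly random $k$-subset of $[p]=\{1,\dotsc,p\}$. A measurement matrix $\mathbf{X}\in\{0,1\}^{n\times p}$ is fixed in advance, and the support $G_i$ of its $i$-th row is the $i$-th pool. Given $S$, the outcomes are independent, with
\begin{equation}
\PP[Y_i=y\mid S]=W_{V_i}(y),\qquad V_i:=|S\cap G_i|.
\end{equation}
Here each $W_v$ is a distribution on a fixed finite alphabet $\Yc$. The \emph{observation model} $W$ may depend on $p$ unless we call it fixed. Additive noise, dilution and threshold tests are special cases. A model is \emph{monotone binary} if $\Yc=\{0,1\}$ and $W_v(1)$ is monotone in $v$.

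A decoder outputs a $k$-set $\hat S$, and $\pc$ denotes the maximum of $\PP[\hat S=S]$ over all matrices and decoders. Throughout,
\begin{equation}
p\to\infty,\qquad k=o(p),\qquad \frac1n\log\binom pk\to R\in(0,\infty),
\end{equation}
and $R$ is called the rate.

Let $I_s^*$ be the largest value of $I(V;Y)$ when $Y\sim W_V$ and $V$ is binomial with $k$ trials. Scarlett and Cevher \cite[Thm.~1]{SC} state that
\begin{equation}\label{eq:old1}
n\le(1-\eta)\frac{\log\binom pk}{I_s^*}\quad\Longrightarrow\quad \pc=O\Big(\frac1{n(I_s^*)^2}\Big).
\end{equation}
They also split the defective set into a hidden part $s_{\rm dif}$ of size $\ell$ and a revealed part $s_{\rm eq}$, and show \cite[Thm.~2]{SC} that
\begin{equation}\label{eq:old2}
n\le(1-\eta)\max_\ell\min_\nu\frac{\log\binom{p-k+\ell}{\ell}}{I(X_{s_{\rm dif}};Y|X_{s_{\rm eq}})+\Delta_\ell}\quad\Longrightarrow\quad\pc\not\to1 .
\end{equation}
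In \eqref{eq:old2} the inputs are i.i.d.\ Bernoulli$(\nu/k)$, and $\Delta_\ell$ has order $\ell(k-\ell)/p$ up to a logarithmic factor.

Our aim is to find how large the success probability can be at each rate, for general models and arbitrary matrices. Apart from \cite{SC}, the closest works are as follows.
\begin{itemize}
\item For general models, weak converses for arbitrary matrices go back to Malyutov \cite{Mal}, and one for monotone binary models appears in \cite{CJZ}. Strong converses for i.i.d.\ matrices are given in \cite{TA,SCb}.
\item Johnson \cite{Joh} gives finite-length bounds for arbitrary matrices, which yield strong converses for the noiseless and symmetric noise models.
\item For $k=\Theta(p^\theta)$, the noiseless threshold is known over all matrices \cite{CGHL}. Sharp thresholds for particular random designs are known for noisy OR tests \cite{CS,CHH} and threshold tests \cite{HMR}. A converse for threshold tests in \cite{TMS} allows deterministic matrices that are nearly regular and have small overlaps between pools.
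\item The discrete memoryless multiple-access channel with a fixed number of users and separate codebooks has a strong converse \cite{Due,Ahl}. Outage formulas describe channels with a random state; see \cite{HY}. Our channel has no state, but we will see that the matrix can create one.
\end{itemize}

\subsection{Contributions}

Theorem \ref{thm:gen} bounds the success probability of any matrix, under any model, in terms of a random matrix with boundedly many classes of items. The bound is exact at every rate if $o(k)$ errors are permitted. It gives a strong converse for all models, with threshold $I_s^*$ in the monotone binary case. Without some such restriction, \eqref{eq:old1} is false (Remark \ref{rem:counter}).

Theorem \ref{thm:poi} concerns exact recovery for fixed models such that $W_v$ converges as $v\to\infty$. It identifies four regimes, separated by three single-letter capacities. For fixed monotone binary models, it improves the $O(1/n)$ decay in \eqref{eq:old1} to $e^{-\Theta(n)}$. Theorem \ref{thm:loc} strengthens the $\ell=1$ term of \eqref{eq:old2} for noisy models that saturate. We do not determine the threshold for exact recovery with high probability when $k=p^\theta$ and $\theta$ is large.

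\subsection{Notation}

Logarithms are natural, $H_2$ is the binary entropy, and $\Po(\nu)$ is a Poisson variable of mean $\nu$. We set $L=\log(p/k)$, so that $kL/n\to R$ and $k=o(n)$. We often use $\binom pk\ge e^{kL}$ and $\sum_{j\le\ell}\binom pj\le e^{k+\ell L}$; the latter follows from $\binom pj\le e^{jL}k^j/j!$.

For $\eps\in(0,\frac12)$ and a distribution $Q$ on $\Yc$, put
\begin{equation}
Q^\eps=(1-\eps)Q+\frac{\eps}{|\Yc|},\qquad a=\log\frac{|\Yc|}{\eps},\qquad d(v,Q)=D(W_v\|Q^\eps)\in[0,a].
\end{equation}
Since $Q^\eps\ge(1-\eps)Q$, every random count $V$ satisfies
\begin{equation}\label{eq:dI}
\EE\, d(V,\EE W_V)\le I(V;Y)+2\eps .
\end{equation}
We use three standard facts, where TV stands for total variation distance.
\begin{enumerate}
\item[(F1)] The color sequences obtained by drawing $r$ balls with and without replacement from $M$ balls of $m$ colors are within TV $mr/M$ \cite[Thm.~4]{DF}. Also, Binomial$(r,q)$ is within TV $rq^2+|rq-\nu|$ of $\Po(\nu)$.
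\item[(F2)] If a function $f$ of a uniformly random $r$-subset changes by at most $c$ when one element is swapped, then $\PP[f\ge\EE f+x]\le e^{-x^2/(2rc^2)}$ (Azuma's inequality).
\item[(F3)] For independent channel inputs $(X_j)_{j\in S}$, the map $T\mapsto I(X_T;Y|X_{S\setminus T})$ is non-decreasing and submodular. Hence it is concave in the number of elements that $T$ takes from any group of interchangeable inputs.
\end{enumerate}

\section{Tight Converse for General Models}

A \emph{profile} with $m$ classes consists of a distribution $\pi$ on $[m]$ and a finitely supported distribution $\mu$ on $[0,1]^m$. It generates a random matrix as follows. Each item draws a class from $\pi$, each test draws a vector $U$ from $\mu$, and an item of class $c$ joins that test with probability $U_c$. All draws are independent.

Given $S$ and the classes, define for a single test
\begin{equation}
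I_T=I(X_T;Y|X_{S\setminus T},U),\qquad \Delta=\max_{T\subseteq S}\Big(\frac{R|T|}{k}-I_T\Big)\ge0 .
\end{equation}
The deficit $\Delta$ is a function of the vector $N\sim\mathrm{Multinomial}(k,\pi)$ that counts the defectives in each class. By (F3), the maximum is attained by a set $T$ consisting of all defectives in some union of classes. Let
\begin{equation}
\Psi(R)=\lim_{\delta\downarrow0}\ \sup_{m}\ \limsup_{p\to\infty}\ \sup_{(\pi,\mu)}\ \PP[\Delta\le\delta],
\end{equation}
where the innermost supremum is over profiles with $m$ classes.

\begin{thm}\label{thm:gen}
Consider any sequence of observation models.
\begin{enumerate}
\item[(i)] For each $\delta\in(0,1)$ there is $m=m(\delta,R,|\Yc|)$ with the following property. If $t=o(k)$ and $p$ is large, then for every matrix there is a profile with at most $m$ classes such that every decoder satisfies
\begin{equation}
\PP[|\hat S\setminus S|\le t]\le\PP[\Delta\le\delta]+\delta .
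\end{equation}
Thus $\limsup\PP[|\hat S\setminus S|\le t]\le\Psi(R)$, and in particular $\limsup\pc\le\Psi(R)$.
\item[(ii)] There are matrices with rate tending to $R$, decoders, and $t=o(k)$ such that $\limsup\PP[|\hat S\setminus S|\le t]=\Psi(R)$.
\end{enumerate}
\end{thm}

Let $C^{(k)}$ be the maximum of $I(V;Y)$ when $V$ is a sum of $k$ independent Bernoulli variables whose parameters may differ.

\begin{cor}\label{cor:sc}
If $R>\limsup C^{(k)}$, then $\pc\to0$. For monotone binary models, $C^{(k)}=I_s^*$. If $k$ and $W$ are fixed and $R<C^{(k)}$, then $\liminf\pc\ge k!/k^k$.
\end{cor}

\begin{rem}\label{rem:counter}
Consider the collision model $Y=\mathbf 1\{V=1\}$ with $k=3$, for which $I_s^*=H_2(4/9)<\log2$. Split the items into thirds, and test the binary digits of the labels within each third. This has rate $\log2$. It succeeds whenever each third holds one defective, an event whose probability tends to $2/9$. Hence \eqref{eq:old1} fails.

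The saddlepoint step in \cite{SC} bounds the mean information density by the capacity of $W$ over \emph{all} input distributions. This equals $I_s^*$ when a binomial input is optimal, as for an OR test followed by a channel. It can be larger even for monotone models. For dilution, $W_v(0)=u^v$, it tends to $\log 2$ as $k\to\infty$ for every $u\in(0,1)$.
\end{rem}

We use two lemmas, proved in the Appendix. The first combines the auxiliary output distribution method \cite{PPV,Joh,SC} with the genie argument of \cite{AS}. It lets the auxiliary distribution be chosen from a list, depending on $S$.

\begin{lem}\label{lem:cover}
Fix $\eps\in(0,\frac12)$ and $\eta>0$. For each $z$ in a finite set $\Zc$, choose a set $A_z\subseteq[p]$, an integer $\ell_z\in[0,k]$, and distributions $Q_{z,i}[s']$ on $\Yc$ for $i\le n$ and $s'\subseteq[p]\setminus A_z$. Call a $k$-set $s$ \emph{covered} if, for some $z$, we have $|s\cap A_z|=\ell_z$ and
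\begin{equation}\label{eq:cover}
\sum_{i=1}^n d\big(|s\cap G_i|,Q_{z,i}[s\setminus A_z]\big)+\log|\Zc|\le\ell_zL-\eta n .
\end{equation}
Then for $t=o(k)$ we have $\PP[S\text{ is covered},\,|\hat S\setminus S|\le t]\le e^{-\Omega(n)}$, uniformly in the model, matrix, decoder and list.
\end{lem}

The second adapts the threshold decoder of \cite{SCb}. Let $I_T^\eps$ denote $I_T$ for the model $W^\eps$. By continuity of entropy, $|I_T^\eps-I_T|\le\omega(\eps)$, where $\omega$ depends only on $|\Yc|$ and vanishes as $\eps\to0$. Put $\kappa_\eps=(1-\eps)(\eps/|\Yc|)^\eps$, which tends to one.

\begin{lem}\label{lem:ach}
Fix $\alpha,\xi,\zeta\in(0,1]$ and $\eps\in(0,\frac12)$, and generate $n=O(kL)$ tests from a profile. There are decoders, given the classes and the vectors $U$, for which the conclusions below hold with probability $1-o(1)$. This probability is conditional on $S$ and the classes, and the convergence is uniform in these, the profile and the model.
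\begin{enumerate}
\item[(a)] If $nI_T\ge(1+\xi)|T|L$ for all $T\subseteq S$ with $|T|\ge\alpha k$, then $|\hat S\setminus S|<\alpha k$.
\item[(b)] If moreover $n\kappa_\eps I_T^\eps\ge(1+\zeta)|T|L$ whenever $|T|<\alpha k$, and $k\le p^{\eps\zeta/8}$, then $\hat S=S$.
\end{enumerate}
\end{lem}

By averaging, some deterministic matrix and decoder have overall success probability at least that of the random ones.

\begin{proof}[Proof of Theorem \ref{thm:gen}]
Steps 1--3 prove (i), with $\eps=\delta/10$ and $\sigma=\delta^3/32$. Step 4 proves (ii).

\emph{Step 1 (Partition the Items):}
We use an energy increment, as in the weak regularity lemma \cite{FK}. Consider a partition of $[p]$ into non-empty classes, and let $N$ count the defectives in each. A \emph{rule} assigns to each value of $N$ a union $A$ of classes and distributions $Q_i[v]$ on $\Yc$, for $i\le n$ and $0\le v\le k$. Its score is the random variable
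\begin{equation}
F=\frac{R|S\cap A|}{k}-\frac1n\sum_{i=1}^n f_i\in[-a,R],\qquad f_i=d\big(V_i,Q_i[|(S\cap G_i)\setminus A|]\big).
\end{equation}
By compactness, some rule maximizes $\EE[F|N]$ for every value of $N$. Fix this rule, and write $\Gamma=\EE[F|N]$. The \emph{energy} of the partition is $\EE[(\Gamma+a)^2]\le(R+a)^2$.

Let $N^i$ be the count vector after every class is split according to membership in $G_i$. Both $N$ and $f_i$ are functions of $N^i$. Since $F-\Gamma$ is orthogonal to all functions of $N$,
\begin{equation}
\EE[(F-\Gamma)^2]=-\frac1n\sum_i\EE[(F-\Gamma)f_i]\le\frac an\sum_i\EE\big|\EE[F|N^i]-\Gamma\big| .
\end{equation}
If the left side exceeds $\sigma$, then $\EE[(\EE[F|N^i]-\Gamma)^2]\ge(\sigma/a)^2$ for some $i$. The current rule remains available after splitting by $G_i$, so the new energy is at least
\begin{equation}
\EE[(\EE[F|N^i]+a)^2]\ge\EE[(\Gamma+a)^2]+(\sigma/a)^2 .
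\end{equation}
Starting from the trivial partition, this can happen at most $(R+a)^2a^2/\sigma^2$ times, and each split at most doubles the number of classes. We therefore reach a partition with at most $m=m(\delta,R,|\Yc|)$ classes for which $\EE[(F-\Gamma)^2]\le\sigma$.

\emph{Step 2 (Bound the Success Probability):}
Apply Lemma \ref{lem:cover} with $\eta=\delta/8$, letting $z$ range over the values of $N$ and using the optimal rule. As $\log|\Zc|\le m\log(k+1)=o(n)$, the set $S$ is covered whenever $F\ge\delta/4$ and $p$ is large. Chebyshev's inequality gives
\begin{equation}\label{eq:gamma}
\PP[|\hat S\setminus S|\le t]\le\PP[F<\delta/4]+o(1)\le\PP[\Gamma\le\delta/2]+\delta/2+o(1).
\end{equation}

\emph{Step 3 (Pass to a Profile):}
Let $p_c$ be the size of class $c$, and let $u^i_c$ be the fraction of that class lying in $G_i$. Take $\pi_c=p_c/p$, and let $\mu$ be the empirical distribution of $u^1,\dotsc,u^n$. Given $N$, the numbers of defectives that the classes contribute to test $i$ are independent hypergeometric variables. By (F1), they are jointly within TV $2\sum_cN_c/p_c$ of independent Binomial$(N_c,u^i_c)$ variables.

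Consider the rule in which $A$ attains $\Delta(N)$, and $Q_i[v]$ is the output distribution in this binomial model when $v$ defectives outside $A$ are tested. Applying \eqref{eq:dI} conditionally on $v$ gives
\begin{equation}
\Gamma\ge\Delta(N)-2\eps-2a\sum_cN_c/p_c .
\end{equation}
The last sum has mean at most $mk/p\to0$. Hence $\PP[\Gamma\le\delta/2]\le\PP[\Delta(N)\le\delta]+o(1)$. By (F1), $N$ is within TV $mk/p$ of Multinomial$(k,\pi)$, so \eqref{eq:gamma} proves (i).

\emph{Step 4 (Attain the Bound):}
Fix $\alpha\in(0,1)$, and take $n=\lceil(1+\alpha)kL/R\rceil$ and $\delta=\alpha^2R/4$. If $\Delta\le\delta$ and $|T|\ge\alpha k$, then
\[
nI_T\ge(1+\alpha)(1-\alpha/4)|T|L\ge(1+\alpha/2)|T|L .
\]
By Lemma \ref{lem:ach}(a) and the definition of $\Psi$, there are arbitrarily large $p$ for which some matrix achieves $|\hat S\setminus S|<\alpha k$ with probability at least $\Psi(R)-\alpha$. Choose such values $p_2<p_3<\dotsb$ for $\alpha=1/2,1/3,\dotsc$, and use $\alpha=1/j$ when $p_j\le p<p_{j+1}$. Together with (i), this proves (ii).
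\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:sc}]
Every profile has $I_S\le C^{(k)}$, so $\Delta\ge R-C^{(k)}$, which gives the first claim. The second is proved in Appendix C. For the third, take $k$ equally likely classes, and let $U$ be a uniformly random permutation of the parameters attaining $C^{(k)}$. With probability $k!/k^k$, each class has one defective. Then $I_T$ is submodular and depends only on $|T|$, so $I_T\ge|T|C^{(k)}/k$. Now apply Lemma \ref{lem:ach}(a) with $\alpha=1/k$.
\end{proof}

\section{Sharp Strong Converse for $s_{\rm eq}=\emptyset$}

From now on, $k\to\infty$ and $W$ is a fixed, non-constant model with $W_v\to W_\infty$ as $v\to\infty$. Convergence is automatic for fixed monotone binary models.

For an integer $b\ge0$ and a real $\nu\ge0$, let $I(b,\nu)$ be the value of $I(V;Y)$ when $V=b+\Po(\nu)$. It is continuous in $\nu$ and tends to zero as $b+\nu\to\infty$. Define
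\begin{equation}
C_0=\max_\nu I(0,\nu),\qquad C_1=\max_{b,\nu}I(b,\nu),\qquad C_2=\sup_kC^{(k)} .
\end{equation}
Poisson approximation gives $0<C_0\le C_1\le C_2$ and $I_s^*\to C_0$.

Let $\Pi$ be a unit-rate Poisson process on $\mathbb R$. A \emph{configuration} is a finite list $(B_u,\nu_u)_{u=1}^r$, where $B_u$ is a Borel set of finite measure $|B_u|$ and $\nu_u\ge0$. Put
\begin{equation}\label{eq:Phi}
\bar I=\frac1r\sum_{u=1}^rI(\Pi(B_u),\nu_u),\qquad\Phi(R)=\sup_{\text{configurations}}\PP[\bar I\ge R].
\end{equation}

\begin{thm}\label{thm:poi}
Under these assumptions, the following hold.
\begin{enumerate}
\item[(i)] We have $\limsup\pc\le\Phi(R^-)$. There is $\theta_0>0$, depending only on $W$, such that $\liminf\pc\ge\Phi(R^+)$ whenever $k\le p^{\theta_0}$. Moreover, $\Phi(R)=1$ for $R\le C_0$, and $0<\Phi(R)\le C_0/R$ for $C_0<R\le C_1$, and $\Phi(R)=0$ for $R>C_1$.
\item[(ii)] For all growing $k=o(p)$,
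\begin{equation}
\log\frac1{\pc}=\begin{cases}o(k)&R<C_1,\\ \Theta(k)&C_1<R<C_2,\\ \Theta(n)&R>C_2.\end{cases}
\end{equation}
\item[(iii)] For monotone binary models, $C_0=C_1=C_2$.
\end{enumerate}
\end{thm}

\begin{rem}
Since $\Phi$ is monotone, (i) gives $\pc\to\Phi(R)$ at all but countably many rates when $k\le p^{\theta_0}$. Each $B_u$ represents a set of about $|B_u|p/k$ items that is placed in many tests, shifting all of their counts by the same random amount. Reference sets of this kind were used for threshold testing in \cite{CCB}. The theorem shows that no other device gives a higher success probability.
\end{rem}

\begin{rem}
The collision model has $C_0=H_2(1/e)$ and $C_1=I(1,\log2)=\log 2$, with $\Phi\ge1/e$ in between. Thus \eqref{eq:old1} also fails for growing $k$.

All four regimes can occur in one model. Let $Y=1$ if $V=1$, let $Y=0$ if $V=2$, and let $Y$ be a fair bit otherwise. Then
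\[
C_0\le\max_\nu\PP[\Po(\nu)\in\{1,2\}]\log2<0.41,\qquad 0.57<I(1,0.7)\le C_1<\log2=C_2 .
\]
\end{rem}

\begin{proof}[Proof of Theorem \ref{thm:poi}]
Part (iii) is proved in Appendix C. The chain rule gives
\begin{equation}\label{eq:meanI}
\EE\, I(\Pi(B),\nu)\le I(0,|B|+\nu)\le C_0,
\end{equation}
so $\Phi(R)\le C_0/R$ by Markov's inequality. The other properties of $\Phi$ follow from $\bar I\le C_1$ and from configurations with $r=1$. We prove the remaining claims in five steps.

In Steps 1--3, fix a small $\eps$. Choose $v_0$ such that, for all $v,v'\ge v_0$ and all $Q$ and $\nu$,
\begin{equation}\label{eq:v0}
|d(v,Q)-d(v',Q)|\le\eps,\qquad d(v,W_\infty)\le3\eps,\qquad I(v,\nu)\le\eps .
\end{equation}

\emph{Step 1 (Extract the Reference Items):}
Choose $M\ge1$ with $\PP[\Po(M)<v_0]\le\eps/a$, and then $\gamma>0$ with $2\gamma\max\{Ma,R\}\le\eps$. Set $h=\lceil Mp/k\rceil$ and $w=\lceil nh/(\gamma p)\rceil=O(n/k)$.

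Go through the tests in order. From $G_i$, pick $h$ items that have so far been picked fewer than $w$ times, or all such items if there are fewer than $h$. Denote the picked set by $G_i'$. Call the test \emph{heavy} if $|G_i'|=h$, and \emph{light} otherwise. Let $A$ be the set of items that end up picked $w$ times. Then $|A|\le nh/w\le\gamma p$, and light tests satisfy $G_i\setminus A\subseteq G_i'$.

Put $b_i=|S\cap A\cap G_i|$. Let $\nu_i=k|G_i\setminus A|/p\le M$ for light tests, and $\nu_i=0$ for heavy ones. We claim that, for any deterministic functions $f_i$ with values in $[0,a]$, the following hold with probability $1-e^{-\Omega(k)}$:
\begin{gather}
|S\cap A|\le2\gamma k,\label{eq:c1}\\
\#\{i\text{ heavy}:V_i<v_0\}\le2\eps n/a,\label{eq:c2}\\
\sum_{i\text{ light}}f_i(b_i,V_i-b_i)\le\sum_{i\text{ light}}\EE f_i(b_i,\Po(\nu_i))+2\eps n.\label{eq:c3}
\end{gather}
The expectation in \eqref{eq:c3} is over the Poisson variable only.

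The bound \eqref{eq:c1} is immediate from (F2). For \eqref{eq:c2}, count the heavy tests with $|S\cap G_i'|<v_0$. This count has mean at most $(\eps/a+o(1))n$ by (F1), and a swap changes it by at most $2w$, so (F2) applies.

For \eqref{eq:c3}, condition on a value of $S\cap A$ obeying \eqref{eq:c1}. For a light test, $V_i-b_i$ is then hypergeometric with mean in $[(1-2\gamma)\nu_i,(1+2\gamma)\nu_i]$. It is thus within TV $2\gamma M+o(1)$ of $\Po(\nu_i)$. So the mean of the left side exceeds the sum on the right by at most $(\eps+o(1))n$. A swap outside $A$ changes the left side by at most $2wa$, and (F2) proves the claim.

\emph{Step 2 (Derive the Poisson Bound):}
Apply Lemma \ref{lem:cover} with $\eta=\eps$, $A_z=[p]$ and $\ell_z=k$. Let $z$ range over the subsets of $A$ of size at most $2\gamma k$, so that $\log|\Zc|\le(\eps+o(1))n$. Use $Q_{z,i}=\EE W_{|z\cap G_i|+\Po(\nu_i)}$ for light tests, and $Q_{z,i}=W_\infty$ for heavy tests.

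Take $z=S\cap A$, and suppose that \eqref{eq:c1}--\eqref{eq:c3} hold with $f_i(b,v)=d(b+v,\EE W_{b+\Po(\nu_i)})$. By \eqref{eq:dI}, the light tests contribute at most $\sum_iI(b_i,\nu_i)+4\eps n$ to \eqref{eq:cover}. By \eqref{eq:v0}, the heavy tests contribute at most $5\eps n$. Therefore
\begin{equation}\label{eq:out}
\PP\Big[\hat S=S,\ \frac1n\sum_iI(b_i,\nu_i)<R-12\eps\Big]\le e^{-\Omega(k)} .
\end{equation}
In particular, $\pc\le e^{-\Omega(k)}$ when $R>C_1$.

Now give the items of $A$ disjoint intervals of length $-\log(1-k/p)$, and let $B_i$ be the union of the intervals of $A\cap G_i$. Each interval is occupied by $\Pi$ with probability $k/p$, independently. By (F1), the occupied set can be coupled to equal $S\cap A$ except with probability $2\gamma$.

An occupied interval holds two or more points with probability $O(k/p)$. Hence, with probability $1-o(1)$, all but $o(n)$ of the sets $B_i$ either contain at least $v_0$ occupied intervals or contain no interval with two or more points. Thus, with probability at least $1-2\gamma-o(1)$,
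\begin{equation}\label{eq:couple}
\text{all but $o(n)$ tests satisfy $b_i=\Pi(B_i)$ or $b_i\ge v_0$.}
\end{equation}
On this event, \eqref{eq:v0} gives $\frac1n\sum_iI(b_i,\nu_i)\le\bar I+\eps+o(1)$ for the configuration $(B_i,\nu_i)_{i=1}^n$. So \eqref{eq:out} yields $\limsup\pc\le\Phi(R-14\eps)+2\gamma$. Letting $\eps\to0$ proves the upper bound in (i).

\emph{Step 3 (Prove Exponential Decay above $C_2$):}
Suppose that $R>C_2+8\eps$. We merge the defectives into boundedly many users, and then apply the wringing idea of \cite{Due,Ahl}.

Fix an integer $m\ge av_0^2/\eps$. Give the defectives independent uniform colors in $[m]$, producing sets $S_1,\dotsc,S_m$. Let $Z_i\in\{0,1\}^m$ record which of these sets meet $G_i$, and let $|Z_i|$ be its weight. Given $S$, any chosen $\min\{V_i,v_0\}$ defectives in $G_i$ have distinct colors except with probability $v_0^2/m$. Hence
\begin{equation}\label{eq:color}
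\PP\big[\min\{|Z_i|,v_0\}\ne\min\{V_i,v_0\}\,\big|\,S\big]\le\eps/a .
\end{equation}

Let $\tilde P$ be the law under which each item joins each $S_c$ independently with probability $k/(mp)$. A colored $k$-set has $\tilde P$-probability at least $(k/(mp))^ke^{-k}$, since $(1-x)^{1-x}\ge e^{-x}$. Its true probability is at most $(k/(mp))^k$. So the true law is at most $e^k\tilde P$.

Apply Lemma \ref{lem:cover} with $\eta=\eps$, $A_z=[p]$ and $\ell_z=k$. Let $z$ specify a set $\mathcal T$ of at most $\beta n$ tests and a possible value of $Z_{\mathcal T}=(Z_i)_{i\in\mathcal T}$. Here $\beta>0$ is a constant small enough that $\log|\Zc|\le\eps n$. Take $Q_{z,i}=\EE_{\tilde P}[W_{|Z_i|}\mid z]$. Under $\tilde P$, conditioning on $z$ constrains each color separately, so the bits of $Z_i$ stay independent. By \eqref{eq:dI},
\begin{equation}\label{eq:PB}
\EE_{\tilde P}\big[d(|Z_i|,Q_{z,i})\,\big|\,z\big]\le C_2+2\eps .
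\end{equation}

Suppose that $S$ is uncovered with probability at least $e^{-\rho n}$, where $\rho=\beta\eps^2/(2a^2)$. Let $\bar P$ be the law of the colored set given this event. Then $D(\bar P\|\tilde P)\le\rho n+k$. Start with $\mathcal T=\emptyset$, and keep adding a test $i$ whose conditional divergence $D(\bar P_{Z_i|Z_{\mathcal T}}\|\tilde P_{Z_i|Z_{\mathcal T}}\,|\,\bar P_{Z_{\mathcal T}})$ exceeds $(\eps/a)^2$. By the chain rule, this stops with $|\mathcal T|\le\beta n$ for large $p$.

Pinsker's inequality and \eqref{eq:PB} now give $\EE_{\bar P}\,d(|Z_i|,Q_{z,i})\le C_2+3\eps$ for all $i$, where $z=(\mathcal T,Z_{\mathcal T})$. Being covered does not depend on the coloring, so \eqref{eq:color} also holds under $\bar P$. With \eqref{eq:v0}, we get $\EE_{\bar P}\,d(V_i,Q_{z,i})\le C_2+5\eps$. Thus, for some uncovered set and some $z$, the left side of \eqref{eq:cover} is at most $(C_2+6\eps)n\le kL-\eps n$. This is a contradiction.

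It follows that $\pc\le e^{-\rho n}+e^{-\Omega(n)}$. Guessing gives $\pc\ge e^{-O(n)}$.

\emph{Step 4 (Attain the Poisson Bound):}
Let $J(b,\nu)=2I(V';Y|V'')$, where $V',V''$ are independent copies of $\Po(\nu/2)$ and $Y\sim W_{b+V'+V''}$. Define $\bar J$ in the same way as $\bar I$. Appendix D shows that there is $\tau\in(0,1]$, depending only on $W$, such that for every list of pairs $(b,\nu)$,
\begin{equation}\label{eq:gap}
\bar I\ge C_0/2\quad\Longrightarrow\quad\bar J\ge(1+\tau)\bar I .
\end{equation}
Choose $\eps$, again depending only on $W$, so that $\kappa_\eps(1+\tau-4\omega(\eps)/C_0)>1+\tau/2$. Set $\theta_0=\eps\tau/16$.

Fix a configuration and $R'>R$. We show that $\liminf\pc\ge\PP[\bar I\ge R']$. Since $\Phi(C_0/2)=1$, it suffices to treat $R'\ge C_0/2$.

The sets $B_u$ cut their union into finitely many cells. For each cell, of measure $\lambda_c$, create a \emph{reference} class with $\pi_c=\lambda_c/k$. All remaining items form the \emph{main} class. There are two kinds of test:
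\begin{itemize}
\item With probability $1-k^{-1/2}$, a test is \emph{regular}. It draws $u$ uniformly, contains exactly those reference classes whose cells lie in $B_u$, and contains each main item with probability $\nu_u/k$.
\item Otherwise it is \emph{special}. It contains each reference item with probability $1/2$, and each main item with probability $1/k$.
\end{itemize}
The numbers of defectives in the reference classes converge in law to the counts of $\Pi$ in the cells. By Fatou's lemma, we may fix values of these numbers for which $\bar I\ge R'$, and show that the conditional success probability tends to one.

Let $g(\ell)$ and $g^\eps(\ell)$ be $I_T$ and $I_T^\eps$ for a regular test, when $T$ contains $\ell$ of the $k'=k-O(1)$ main defectives. Both are concave and vanish at zero. Poisson approximation gives $g(k')\to\bar I$ and $2g(\lceil k/2\rceil)\to\bar J$. By concavity, \eqref{eq:gap} and the choice of $\eps$, for large $p$,
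\begin{equation}
g(\ell)\ge(R'-o(1))\frac\ell k\quad(\ell\le k'),\qquad\kappa_\eps g^\eps(\ell)\ge\Big(1+\frac\tau2\Big)R'\frac\ell k\quad(\ell\le k/2).
\end{equation}
Since $n/k\sim L/R$, sets $T$ of main defectives satisfy the hypotheses of Lemma \ref{lem:ach} with $\alpha=1/2$, $\zeta=\tau/2$ and a small $\xi$.

Suppose next that $T$ contains a reference defective $j$. Choose $v$ with $W_v\ne W_{v+1}$. A special test contains exactly $v$ defectives other than $j$ with probability bounded away from zero. By the monotonicity in (F3), special tests add $\Omega(k^{-1/2})$ to both $I_T$ and $I_T^\eps$. As $nk^{-1/2}/L\to\infty$, this more than pays for the $O(1)$ reference defectives in $T$. Lemma \ref{lem:ach}(b) completes the proof of (i).

\emph{Step 5 (Combine Small Problems):}
It remains to prove the lower bounds on $\pc$ in (ii) for $R<C_2$. Given $k_0\le k$, write $k=\sum_jk_j$ with $k_0\le k_j<2k_0$. Divide the items into blocks of sizes $p_j=k_jp/k+O(1)$, and devote $\lfloor nk_j/k\rfloor$ tests to block $j$ alone. Each block then has rate tending to $R$.

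Using $\binom pk\le(ep/k)^k$ and $k_j!\le e\sqrt{k_j}(k_j/e)^{k_j}$, the probability that each block $j$ has exactly $k_j$ defectives is
\begin{equation}
\binom pk^{-1}\prod_j\binom{p_j}{k_j}\ge e^{-o(k)}\big(e\sqrt{2k_0}\big)^{-k/k_0}.
\end{equation}
Given this event, the blocks are independent instances of the problem.

If $R<C_2$, fix $k_0$ with $C^{(k_0)}>R$. Since $C^{(k)}$ is non-decreasing in $k$, Corollary \ref{cor:sc} lets each block succeed with probability bounded away from zero. Thus $\pc\ge e^{-O(k)}$. If $R<C_1$, let $k_0\to\infty$ with $2k_0\le(p/k)^{\theta_0}$. Part (i) then gives the same guarantee for each block, and so $\pc\ge e^{-o(k)}$.
\end{proof}

\section{Strong Converse for $s_{\rm eq}\ne\emptyset$}

We now let $k=p^{\theta+o(1)}$ with $\theta\in(0,1)$. We assume in addition that $W_v(y)>0$ for all $v,y$, and that $W_v=W_\infty$ for large $v$. Noisy threshold tests are an example. Set $\chi(0)=0$, and for $v\ge1$ define
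\begin{equation}
\psi_v(\lambda)=-\log\sum_yW_v(y)^{1-\lambda}W_{v-1}(y)^\lambda,\qquad\chi(v)=\max_{\lambda\in[0,1]}\frac{\psi_v(\lambda)}{\lambda+\theta/(1-\theta)} .
\end{equation}
Let $K(b,\nu)=\nu\,\EE\chi(b+1+\Po(\nu))$, and define $\bar K$ as in \eqref{eq:Phi}.

\begin{thm}\label{thm:loc}
For every $R'\in(0,R)$,
\begin{equation}\label{eq:loc}
\limsup\pc\le\sup_{\text{configurations}}\PP\big[\min\{\bar I,\bar K\}\ge R'\big].
\end{equation}
Consequently, $\pc\to0$ if
\begin{equation}\label{eq:loc2}
R>\sup\ \min\{\EE I(b,\nu),\EE K(b,\nu)\},
\end{equation}
where the supremum is over finitely supported laws of $(b,\nu)$. If \eqref{eq:loc2} holds with the supremum restricted to $b=0$, then $\limsup\pc<1$.
\end{thm}

\begin{rem}
Ignoring its remainder, the $\ell=1$ term of \eqref{eq:old2} corresponds to $K(0,\nu)$ with $\chi(v)$ replaced by $(1-\theta)D(W_v\|W_{v-1})$. Since $\psi_v(\lambda)\le\lambda D(W_v\|W_{v-1})$ and $\psi_v(1)=0$, our $\chi(v)$ is strictly smaller whenever $W_v\ne W_{v-1}$. We also have no remainder, whereas $\Delta_1$ dominates the mutual information in \eqref{eq:old2} when $\theta>1/2$.

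The proof looks for one atypical defective, as in the design-specific converses of \cite{CS,CHH}. We do not claim that the bound is tight for large $\theta$.
\end{rem}

\begin{proof}[Proof of Theorem \ref{thm:loc}]
Take $\eps$ small enough that $a\ge\max_vv\chi(v)$, and enlarge $v_0$ so that $\chi(v)=0$ for $v\ge v_0$.

\emph{Step 1 (Remove One Defective):}
For $j\in S$, let
\[
\Lambda_j=\sum_{i:\,j\in G_i}\log\frac{W_{V_i}(Y_i)}{W_{V_i-1}(Y_i)},\qquad c_j=\sum_{i:\,j\in G_i}\chi(V_i).
\]
Thus $\Lambda_j$ is the log-likelihood ratio between $S$ and $S\setminus\{j\}$. Each outcome vector $\mathbf y$ is decoded to a single set, so
\begin{equation}\label{eq:one}
\PP\big[\hat S=S,\ \min_{j\in S}\Lambda_j\le(1-\eps)L\big]\le\frac{e^{(1-\eps)L}}{\binom pk}\sum_{\mathbf y}\sum_{|s'|=k-1}P(\mathbf y|s')=\frac{ke^{(1-\eps)L}}{p-k+1}\to0 .
\end{equation}

\emph{Step 2 (Find an Atypical Defective):}
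Put $x=(1-2\eps)L$, and condition on a set $S$ in which at least $\eps k$ defectives have $c_j\le x$. Call test $i$ \emph{pivotal} if $W_{V_i}\ne W_{V_i-1}$. A pivotal test has fewer than $v_0$ defectives, and $\chi(V_i)$ is bounded away from zero on it. So each of these $\eps k$ defectives lies in $O(L)$ pivotal tests, and we can greedily select $\Omega(k/L)$ of them, no two sharing a pivotal test. Their variables $\Lambda_j$ are independent.

For a selected $j$, write $\psi=\sum_{i:j\in G_i}\psi_{V_i}$, so that $\EE e^{-\lambda\Lambda_j}=e^{-\psi(\lambda)}$. Let $\lambda$ maximize $\psi(\lambda)-\lambda x$ on $[0,1]$. As $\psi(0)=\psi(1)=0$, we have $\lambda<1$. Hence $\psi'(\lambda)\le x$, with equality unless $\lambda=0$.

Under the law tilted by $e^{-\lambda\Lambda_j}$, the variable $\Lambda_j$ has mean $\psi'(\lambda)$ and variance $O(L)$. It therefore lies within $O(\sqrt L)$ of $\psi'(\lambda)$ with tilted probability at least $1/2$. Undoing the tilt,
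\[
\PP[\Lambda_j\le(1-\eps)L]\ge\tfrac12e^{\lambda x-\psi(\lambda)-O(\sqrt L)}\ge k^{-1+2\eps-o(1)},
\]
where we used $\psi(\lambda)\le c_j(\lambda+\frac\theta{1-\theta})$ and $\frac{\theta L}{1-\theta}\sim\log k$. By independence, some selected $j$ has $\Lambda_j\le(1-\eps)L$ with probability $1-o(1)$. With \eqref{eq:one}, this gives
\begin{equation}\label{eq:few}
\PP\big[\hat S=S,\ \#\{j\in S:c_j\le x\}\ge\eps k\big]\to0 .
\end{equation}

\emph{Step 3 (Average over the Tests):}
Use the construction in Step 1 of the proof of Theorem \ref{thm:poi}. By \eqref{eq:c1} and \eqref{eq:few}, outside an event of vanishing probability, success implies
\[
\sum_i(V_i-b_i)\chi(V_i)=\sum_{j\in S\setminus A}c_j\ge(1-\eps-2\gamma)(1-2\eps)kL .
\]
Apply \eqref{eq:c2} and \eqref{eq:c3} with $f_i(b,v)=v\chi(b+v)$, for which $\EE f_i(b,\Po(\nu))=K(b,\nu)$. They bound the left side by $\sum_iK(b_i,\nu_i)+4\eps n$.

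We have $K\le a$, and $K(b,\nu)=0$ for $b\ge v_0$. By \eqref{eq:out} and \eqref{eq:couple}, success therefore implies $\min\{\bar I,\bar K\}\ge R-O(\eps)$ outside an event of probability $2\gamma+o(1)$. Letting $\eps\to0$ proves \eqref{eq:loc}.

Under \eqref{eq:loc2}, the event in \eqref{eq:loc} is empty for $R'$ close to $R$. The last claim follows from Markov's inequality, \eqref{eq:meanI}, and the bound $\EE K(\Pi(B),\nu)\le K(0,|B|+\nu)$.
\end{proof}

\section{Conclusion}

For every observation model, random matrices with boundedly many item classes approach the best possible probability of recovering all but $o(k)$ defectives. For fixed convergent models with growing $k$, this leads to three capacities, given by Poisson inputs, shifted Poisson inputs, and sums of independent bits. They coincide for monotone binary models, but can all differ otherwise.

It would be interesting to find the constants in the exponents of Theorem \ref{thm:poi}(ii). Another question is the limit of $\pc$ for general models when $\theta$ is large, where Theorem \ref{thm:loc} gives only an upper bound.

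\appendix

\subsection{Proof of Lemma \ref{lem:cover}}

We may take the decoder to be deterministic. Assign to each covered $s$ one $z$ that covers it, and write $Q_i=Q_{z,i}[s\setminus A_z]$. Given $S=s$, the variables $\imath_i=\log(W_{V_i}(Y_i)/Q_i^\eps(Y_i))$ are independent with means $d(V_i,Q_i)$. They satisfy $\imath_i\le a$ and $\EE e^{-\imath_i}\le1$, so they are uniformly sub-exponential. Their sum thus exceeds its mean by $\eta n/2$ with probability $e^{-\Omega(n)}$. For all other outcomes $\mathbf y$, \eqref{eq:cover} gives
\[
P(\mathbf y|s)\le|\Zc|^{-1}e^{\ell_zL-\eta n/2}\prod_iQ_i^\eps(y_i).
\]
We sum this over the pairs $(s,\mathbf y)$ with $|\hat S(\mathbf y)\setminus s|\le t$, grouped by $z$ and $s'=s\setminus A_z$. For each $\mathbf y$ there are at most $2^ke^{k+tL}$ such sets $s$. For each $(z,s')$, the product sums to one over $\mathbf y$. For each $z$ there are at most $e^{k+(k-\ell_z)L}$ sets $s'$. Dividing by $\binom pk\ge e^{kL}$ leaves at most $(2e^2)^ke^{tL-\eta n/2}=e^{-\Omega(n)}$.

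\subsection{Proof of Lemma \ref{lem:ach}}

To each size $\ell$ we attach a noise level $\eps_\ell$ and a threshold $x_\ell$. For $\ell\ge\alpha k$, take $x_\ell=(1+\xi/3)\ell L$ and $\eps_\ell=\eps'$. Here $\eps'$ is a constant small enough that the hypothesis of (a) implies $n\kappa_{\eps'}I_T^{\eps'}\ge(1+2\xi/3)|T|L$. For $\ell<\alpha k$, take $x_\ell=(1+\zeta/2)\ell L$ and $\eps_\ell=\eps$.

For each noise level, the decoder simulates the smoothed model by resampling each outcome uniformly with that probability. Consider a $k$-set $s$ and a subset $T$ of size $\ell$. Let $r_i(s,T)$ be the likelihood under $s$ of the $i$-th simulated outcome at level $\eps_\ell$, divided by the average of this likelihood over the entries of row $i$ in $T$, drawn from their law given $U$. Say that $s$ \emph{passes} if $\sum_i\log r_i(s,T)>x_{|T|}$ for all relevant $T\subseteq s$. The relevant sets are those with $|T|\ge\alpha k$ in (a), and all non-empty sets in (b). The decoder outputs any set that passes.

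Consider a wrong set $s$ for which $T=s\setminus S$ has a relevant size $\ell$. Given the vectors $U$, the columns in $T$ are independent of the outcomes and of the other columns. So $\prod_ir_i(s,T)$ has mean one, and $s$ passes with probability at most $e^{-x_\ell}$.

For the true set, write $r=r_i(S,T)$, and abbreviate $\eps_\ell$ to $\eps$. Let $\EE_0$ be the expectation under which $X_T$ is resampled independently of the outcome. Then $\EE_0r=1$, $r\le|\Yc|/\eps$, and $I_T^\eps=\EE_0[r\log r-r+1]$. On $(0,|\Yc|/\eps]$ we have
\[
\frac{(1-\eps)r+\eps-r^{1-\eps}}{\eps}\ge\kappa_\eps(r\log r-r+1).
\]
Indeed, both sides and their first derivatives vanish at $r=1$, and their second derivatives satisfy $(1-\eps)r^{-1-\eps}\ge\kappa_\eps/r$. Hence $\EE r^{-\eps}=\EE_0r^{1-\eps}\le\exp(-\eps\kappa_\eps I_T^\eps)$. By the Chernoff bound, $S$ fails the condition for $T$ with probability at most $\exp(-\eps(n\kappa_\eps I_T^\eps-x_\ell))$.

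For each $\ell$, there are $\binom k\ell$ subsets $T$ of $S$ and at most $\binom k\ell\binom p\ell$ wrong sets. The sizes $\ell\ge\alpha k$ therefore contribute at most
\[
2^k\big(e^{k-\xi\alpha kL/3}+e^{-\eps'\xi\alpha kL/3}\big)\to0,
\]
which proves (a). In (b), the smaller sizes contribute at most $\sum_{\ell\ge1}[(k^2e^{-\zeta L/2})^\ell+(ke^{-\eps\zeta L/2})^\ell]$. This vanishes when $k\le p^{\eps\zeta/8}$.

\subsection{Proof of the Claims for Monotone Binary Models}

We use a crossing argument for relatively log-concave distributions, as in \cite{Whi}. Let $f(v)=W_v(1)$, so that $I(V;Y)=H_2(\EE f(V))-\EE H_2(f(V))$. Let $V\sim P$ be a sum of $k$ independent Bernoulli variables. We may assume that $f(V)$ is not constant, since otherwise $I(V;Y)=0$. Then $\EE f(V)$ lies strictly between $f(0)$ and $f(k)$, so some $V'\sim P'=\mathrm{Binomial}(k,q)$ with $q\in(0,1)$ has $\EE f(V')=\EE f(V)$.

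By Newton's inequalities, $P(v)/\binom kv$ is log-concave, and its support is an interval. The same then holds for $P/P'$. So unless $P=P'$, the set $\{P>P'\}$ is an interval $[v_1,v_2]$.

Let $\varphi$ be concave and Lipschitz on $[0,1]$. Let $\varphi_0$ be the affine function agreeing with $\varphi$ at $f(v_1)$ and $f(v_2)$, or a supporting line if these points coincide. As $f$ is monotone, $(\varphi-\varphi_0)(f(v))$ is non-negative on $[v_1,v_2]$ and non-positive elsewhere. Therefore
\[
\EE\varphi(f(V))-\EE\varphi(f(V'))=\sum_v(P(v)-P'(v))\,(\varphi-\varphi_0)(f(v))\ge0 .
\]
By uniform approximation, this also holds for $\varphi=H_2$. Thus $V'$ gives at least as much mutual information as $V$, and $C^{(k)}=I_s^*$.

The sequence $v!P(v)$ is log-concave too. For a fixed model, the same argument therefore works with a Poisson $V'$, and gives $C_2\le C_0$.

\subsection{Proof of \eqref{eq:gap}}

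By symmetry and the chain rule, $J(b,\nu)-I(b,\nu)=I(V';V''|Y)\ge0$. Suppose that equality holds with $\nu>0$. Then each matrix $(W_{b+v'+v''}(y))_{v',v''\ge0}$ has rank at most one, so $W_{v+1}(y)=\sqrt{W_v(y)W_{v+2}(y)}$ for all $v\ge b$. Summing over $y$ and using the equality case of Cauchy--Schwarz gives $W_v=W_{v+1}=W_{v+2}$. Hence $I(b,\nu)=0$.

It follows that the continuous function $J-I$ has a positive minimum $\tau_0$ on the compact set $\{(b,\nu):I(b,\nu)\ge C_0/4\}$. If $\bar I\ge C_0/2$, then the pairs outside this set contribute at most $\bar I/2$ to $\bar I$. So a fraction at least $\bar I/(2\log|\Yc|)$ of the pairs lie inside it. This proves \eqref{eq:gap} with $\tau=\min\{1,\tau_0/(2\log|\Yc|)\}$.

\end{document}
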